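# Lexicographic Shaping of Aggregate Streaming Data with Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to smooth the traffic on a shared link when data can be cached as well as prefetched. Requests are known in advance and data are divisible. Without caching, the lexicographically optimal (*lexopt*) schedule minimizes every increasing convex cost at once. With caching, no such schedule need exist, and minimizing the traffic volume can raise the peak by a factor linear in the number $T$ of time steps. We prove that the lexopt schedule, chosen jointly over caching and prefetching, is within a factor 2 of optimal in every $\ell_p$ norm and, more generally, in the sense of majorization. This holds for transmission to clients with private caches and limited links, and for access to disks with fixed rate limits through one shared cache. No smaller factor can be guaranteed in either problem. For the access problem with polynomially bounded integer inputs, we attain the factor $2+\varepsilon$ in almost-linear time for every fixed $\varepsilon>0$. When several multidisk servers share the link, lexopt can lose a factor $\Omega(\sqrt T)$, but another schedule attains the factor 11. For fixed-size caching proxies that serve buffered clients without rate limits, lexopt attains the factor 8. No constant is possible once such a proxy has rate-limited disks, or once there are two levels of caches.

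**Index Terms**—Data smoothing, caching, prefetching, parallel disks, majorization, energy efficiency, content distribution networks.

## 1 Introduction

The operator of a streaming system pays for a network link in several ways. Provisioning depends on the peak rate, transit charges on the volume or the busiest periods, and energy on a convex function of the rate. When each piece of data is used once, one schedule serves all these objectives. It is the *lexopt* schedule, which minimizes the largest load, then the second largest, and so on. Anastasiadis, Varman, Vitter, and Yi [1] study it in two problems:

1. In the *data transmission problem*, clients with their own memory receive data over a common link.
2. In the *data access problem*, a server reads from several disks into one memory over a common link.

They leave caching as a direction for future work. Caching changes the problem because the traffic volume is no longer fixed. Memory used to prefetch one item cannot retain another, so removing a peak may create additional traffic. A lexopt schedule accepts any amount of such traffic in exchange for the smallest gain at a busier step. It is therefore unclear whether lexopt remains a sound criterion, or whether any one schedule is good for all costs.

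We answer both questions. Call a schedule *$\alpha$-universal* if, for every $j$, the traffic in its $j$ busiest steps is at most $\alpha$ times the least possible. Such a schedule is within a factor $\alpha$ of optimal in peak, in volume, and in every $\ell_p$ norm. Our main result is that **with caching, lexopt is 2-universal in both problems, and no schedule can guarantee a smaller factor**. The bound does not depend on the number of clients or disks, the memory sizes, or the horizon.

Table 1 shows how far the phenomenon extends through a distribution hierarchy. All results assume known requests, divisible data, and rate limits that are constant in time.

**TABLE 1. Summary of Results**

| System feeding from the shared link | Best universal factor | Schedule | Section |
|---|---|---|---|
| Clients with private caches and rate limits | exactly 2 | lexopt | 4 |
| One cache with rate-limited disks | exactly 2 | lexopt | 5 |
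| Several caches, each with rate-limited disks | between 2 and 11 | spliced; lexopt can lose $\Omega(\sqrt T)$ | 6 |
| Fixed-size proxy caches, buffered clients, no rate limits | between 2 and 8 | lexopt | 7 |
| One such proxy with rate-limited disks | $\Theta(\sqrt T)$ | | 8 |
| A proxy cache above $K$ client caches | $\Omega(K)$, for $T=\Theta(K^3)$ | | 8 |

Section 2 reviews related work and Section 3 defines the model. Sections 4 to 7 give the algorithms and their guarantees. Section 8 proves the impossibility results, and Section 9 concludes.

## 2 Related Work

Salehi et al. [2] smooth a single stream optimally. Zhao and Tripathi [3] minimize the peak of multiplexed streams, and [1] computes lexopt aggregate schedules. Without reuse of data, the valid aggregate loads form a base polytope. Its lexopt point [4] is least majorized [5], which in our terms means 1-universal. Theorem 2 shows that caching destroys this property.

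Belady's rule [6] minimizes the number of fetches. Cao et al. [7] and Albers et al. [8] combine prefetching and caching to minimize elapsed or stall time. Kallahalla and Varman [9] and Hutchinson et al. [10] minimize the number of parallel I/O steps with a shared cache. Interval conditions for prefetching appear in the work of Dürr and Hurand [11] and Mari et al. [12]. Our Lemma 1 combines the backward greedy rule of [9], [10] with such a condition, and we do not claim it as new. Flow formulations of offline caching go back to Chrobak et al. [13]. Gupta et al. [14] study the total cost of caching with time windows. Each of these works treats one objective at a time. We know of no earlier constant guarantee for all norms of the bandwidth in the presence of caching.

Universality is the approximate majorization studied by Goel and Meyerson [15], who also show how linear programming finds the best factor for a given instance. Azar et al. [16] give all-norm guarantees for machine scheduling. Goel and Post [17] combine solutions for geometrically spaced objectives in network design, and we select thresholds in a similar way in Section 6. Lemma 3 is the exchange step from Section 4 of [1]. Our fast algorithm calls the minimum-cost flow algorithm of Chen et al. [18].

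## 3 Definition of the Shaping Problems with Caching

There are $T$ steps. *Time* $i$ is the end of step $i$, and $(i,j]$ denotes steps $i+1,\dots,j$. The data consist of finitely many *items* of arbitrary positive sizes. An item is a real interval, whose points we call *bytes*. Sets of bytes are finite unions of intervals, and $|\cdot|$ denotes their volume.

A *cache* has capacity $M(i)$ at time $i$, with $M(0)=0$. It is fed by one or more *channels*, and each of its items belongs to one channel. Channel $k$ carries at most $\rho_k$ per step. An infinite limit can be replaced by the total size of the items.

A *schedule* specifies the set $F_t$ fetched in step $t$ and the set $Q_t\subseteq Q_{t-1}\cup F_t$ kept at time $t$. The bytes of $Q_{t-1}\cup F_t$ are *available* in step $t$. A *request* $(u,t)$ asks that item $u$ be available in step $t$. A schedule is *valid* if it meets all requests, capacities, and rate limits.

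Let $s_k(t)$ be the volume fetched over channel $k$ in step $t$. The *load* on the shared link is $s_A(t)=\sum_k s_k(t)$, summed over the channels of all caches. We write $s_k(S)$ and $s_A(S)$ for sums over a set $S$ of steps. A schedule is determined by how much of each item follows each pattern of fetching and keeping. Thus, valid schedules can be mixed, and their loads form a polytope, which we assume is nonempty.

In the transmission problem, there are $K$ caches with one channel each. In the access problem, there is one cache with $K$ channels. To recover the model of [1], request each item once and let $M(i)$ be the buffer size minus the demand of step $i$.

**TABLE 2. Summary of Symbols**

| Symbol | Description |
|---|---|
| $T,\ K,\ n$ | numbers of steps, channels, and requests |
| $M(i),\ \rho_k$ | cache capacity and rate limit |
| $D_k(i,j]$ | volume of distinct data requested on channel $k$ in $(i,j]$ |
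| $\mathrm{top}_j(s)$ | sum of the $j$ largest loads $s_A(t)$ |
| $E_s(\lambda)$ | excess $\sum_t\max\{s_A(t)-\lambda,0\}$ |

A valid schedule is *lexopt* if its loads, sorted in decreasing order, form a lexicographically smallest sequence. It is *$\alpha$-universal* if
$$\mathrm{top}_j(s)\le\alpha\,\mathrm{top}_j(s')\qquad\text{for all $j$ and all valid } s'.$$
By the Tomić–Weyl theorem [19], this is equivalent to $\sum_t\varphi(s_A(t)/\alpha)\le\sum_t\varphi(s'_A(t))$ for all valid $s'$ and all nondecreasing convex $\varphi$. We will use the concavity of $\mathrm{top}_j$ in $j$ and the identity
$$\mathrm{top}_j(s)=\min_{\lambda\ge0}\,\{j\lambda+E_s(\lambda)\}.\tag{1}$$

For a sequence $s_k\ge0$, viewed as a fetching budget, define
$$m_k(i;s_k)=\max_{j\ge i}\,\{D_k(i,j]-s_k(i,j]\}.$$

**Lemma 1.** *Budgets $0\le s_k(t)\le\rho_k$ admit a valid schedule if and only if every cache satisfies $\sum_k m_k(i;s_k)\le M(i)$ at every time $i$, where the sum is over its channels.*

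**Proof.** Every byte requested in $(i,j]$ is kept at time $i$ or fetched in $(i,j]$. This proves necessity.

For sufficiency, treat each channel backward from $Q_T=\emptyset$. Let $H_t$ consist of $Q_t$ and the bytes requested in step $t$. Choose $F_t\subseteq H_t$ of volume $\min\{s_k(t),|H_t|\}$, preferring bytes whose last request before step $t$ is earliest. Bytes with no earlier request come first. Put $Q_{t-1}=H_t\setminus F_t$.

Fix $i$. For $t\ge i$, let $o(t)$ be the volume of the bytes in $Q_t$ that are not requested in $(i,t]$. In a step $t>i$, the bytes not requested in $(i,t-1]$ have priority, so
$$o(t-1)=\max\{o(t)+D_k(i,t]-D_k(i,t-1]-s_k(t),\,0\}.$$
Unrolling from $o(T)=0$ gives $|Q_i|=o(i)=m_k(i;s_k)$. □

We call such budgets valid as well. A *level set* of $s$ is a set $\{t:s_A(t)>\lambda\}$, where $\lambda>0$ differs from every load.

**Lemma 2.** *If $s$ is valid and $s_A(S)\le\alpha s'_A(S)$ for every level set $S$ of $s$ and every valid $s'$, then $s$ is $\alpha$-universal.*

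**Proof.** The required inequality holds at each $j=|S|$, including $j=0$. Between consecutive such values, $\mathrm{top}_j(s)$ is linear and $\mathrm{top}_j(s')$ is concave. After the last one, $\mathrm{top}_j(s)$ is constant. □

**Lemma 3.** *If $t'<t$ and $s_A(t)-s_A(t')\ge\gamma>0$, then fetches of total volume $\gamma$ can be advanced from step $t$ to step $t'$ within the rate limits. Cache occupancy grows by at most $\gamma$, and only at times in $[t',t)$.*

**Proof.** Choose amounts $\gamma_k\le\max\{s_k(t)-s_k(t'),0\}$ that are nonnegative and sum to $\gamma$. A channel with $\gamma_k>0$ then carries at most $s_k(t)\le\rho_k$ in step $t'$. Keep the advanced bytes until step $t$. □

## 4 Data Transmission to Clients with Private Caches and Limited Bandwidth

### 4.1 The Algorithm

By Lemma 1, the valid budgets are the solutions of
$$0\le s_k(t)\le\rho_k,\qquad s_k(i,j]\ge D_k(i,j]-M_k(i),\tag{2}$$
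where $M_k$ is the capacity of client $k$. We minimize $\mathrm{top}_1,\dots,\mathrm{top}_T$ in turn, fixing each optimum before proceeding. By (1), this is a lexicographic linear program of size polynomial in $K$ and $T$, so it can be solved in polynomial time. The rule of Lemma 1 then selects the data to fetch and keep.

### 4.2 Optimality Proof

A valid schedule of one cache is *$S$-minimal* if no valid schedule of that cache fetches at most as much in every step of $S$ and less in some step of $S$.

Suppose that $S$ is a level set of a lexopt schedule. Then the schedule of each cache is $S$-minimal. Otherwise, mix in a small amount of the better schedule. Some loads in $S$ fall and none rises, while the loads outside $S$ stay below those in $S$. This is a lexicographic improvement.

**Lemma 4.** *For a cache with one channel, if $s$ is $S$-minimal and $s'$ is valid, then $s(S)\le2s'(S)$.*

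**Proof.** Let the budget $\hat s$ equal $s$ on $S$ and the rate limit $\rho$ elsewhere. If $t\in S$ and $s(t)>0$, then $\hat s(t)$ cannot be lowered. Hence, $t$ lies in an interval $I$ whose constraint in (2) is tight for $\hat s$. For this interval,
$$s'(I\cap S)\ge\hat s(I)-\rho\,|I\setminus S|=s(I\cap S).$$
Take a minimal family of such intervals that covers all these steps $t$. No step lies in three of its members, since one of the three would be contained in the union of the other two. Summing over the family proves the claim. □

**Theorem 1.** *In the data transmission problem with caching, every lexopt schedule is 2-universal.*

**Proof.** For each level set, sum Lemma 4 over the clients. Then apply Lemma 2. □

**Theorem 2.** *For every $\alpha<2$, some instance with one cache of constant size and one unlimited channel has no $\alpha$-universal schedule. There are also such instances, with arbitrarily large $T$, in which every schedule of minimum volume has at least $T/20$ times the optimal peak.*

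**Proof.** The cache and all items have size 1. Request $y,x_1,y,x_2,\dots,x_r,y$ in steps $\ell,2\ell,\dots,(2r+1)\ell=T$. Keeping $y$ gives the minimum volume $r+1$. Fetching each request evenly over its $\ell$ steps gives peak $1/\ell$.

Consider a valid schedule with peak $P$. By (2), it fetches at least 1 between any two consecutive request steps, both included. These $2r$ intervals overlap only in request steps, so its volume is at least $2r(1-P)$.

If the schedule is $\alpha$-universal, then $\alpha(r+1)\ge2r(1-\alpha/\ell)$. For $\alpha<2$, this fails when $r$ and $\ell$ are large. For $r=2$, volume 3 forces $P\ge1/4$, which is at least $\ell/4=T/20$ times the optimal peak. □

These instances belong to every system in Table 1. The second claim rules out running a volume-minimizing cache first and smoothing its misses afterward.

## 5 Shared Cache Data Access over Limited Bandwidth Channels

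With a shared cache, the constraints are no longer single intervals. One unused opportunity to read a slow disk can force an item to stay in the cache for a long time, and so cause many fetches from other disks. Minimality therefore no longer bounds the traffic, and we need an exchange argument across disks.

We use a *normal form*. Consider a request $(u,q)$, and let $p$ be the previous request step of $u$, or $0$ if there is none. Each byte of the request has one *source*. It is either fetched in a step $t\in(p,q]$ or, if $p>0$, kept from step $p$. The *time* of the source is $t$ or $p$, respectively. The byte occupies the cache from that time through time $q-1$. Removing useless fetching and keeping puts any schedule in this form without increasing any load or occupancy.

### 5.1 The Algorithm

Build a network with nodes $\tau_t$, $g_t$, and $v_{k,t}$ for each step $t$ and channel $k$. It has the following arcs:

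- A link arc $\tau_t\to g_t$, which carries $s_A(t)$.
- Disk arcs $g_t\to v_{k,t}$ of capacity $\rho_k$, which carry $s_k(t)$.
- Uncapacitated arcs $v_{k,t}\to v_{k,t+1}$.
- For each request $(u,q)$ on channel $k$ with $p>0$, a keep arc $\tau_p\to v_{k,q}$ of capacity $|u|$.
- Arcs $v_{k,t}\to\tau_t$ that carry exactly the volume requested on channel $k$ in step $t$.
- Return arcs $\tau_{i+1}\to\tau_i$ of capacity $M(i)$.

A valid schedule in normal form gives a circulation. Conversely, take a circulation. Keep arcs that start after time $i$ can supply to $v_{k,i+1},\dots,v_{k,j}$ at most the volume requested on channel $k$ in $(i,j]$ minus $D_k(i,j]$. Hence, the flow of channel $k$ that crosses time $i$ forward is at least $m_k(i;s_k)$. The total forward flow equals the flow on the return arc, and it is zero for $i=0$. The budgets are therefore valid by Lemma 1.

The exact lexopt schedule now follows by linear programming, as in Section 4.1. Fig. 1 gives a faster approximate algorithm for integer inputs.

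```
Input: requests, capacities M, limits ρ_k, accuracy 0 < ε ≤ 1/2

1. b := ⌈log_{1+ε} T⌉;  δ := ε/(2b+2);  W := T+1
2. multiply all sizes, capacities and limits by ⌈(2b+2)T/ε⌉
3. λ_0 := 0;  λ_{l+1} := ⌊(1+δ)λ_l⌋ + 1,
      until λ_L is at least the total volume of all requests
4. replace each link arc by parallel arcs l = 0, ..., L-1
      of capacity λ_{l+1} - λ_l and unit cost 1 + W + ... + W^l
5. compute a minimum-cost circulation
6. recover the schedule by Lemma 1 and undo the scaling
```

*Fig. 1. Algorithm outline for data access through a shared cache.*

### 5.2 Optimality Proof

Call $s$ *stable at $\lambda$* if no valid $\tilde s$ satisfies $E_{\tilde s}(\xi)\le E_s(\xi)$ for all $\xi\ge\lambda$, with strict inequality at $\xi=\lambda$.

**Lemma 5.** *Let $s$ be a valid schedule in normal form that is stable at $\lambda$. Put $S=\{t:s_A(t)>\lambda\}$ and $S^+=\{t:s_A(t)\ge\lambda\}$. Then $s_A(S)\le2s'_A(S^+)$ for every valid $s'$.*

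**Proof.** We may assume that $s'$ is in normal form.

*Moves.* For each channel $k$, form a graph with a fetch node and a keep node for each step. Each byte of each request contributes flow from its source in $s'$ to its source in $s$. The net outflow of the fetch node of step $t$ is $s'_k(t)-s_k(t)$. Decompose this flow into cycles and finitely many weighted paths, which lead from nodes of positive net outflow to nodes of negative net outflow. We call the paths *moves*.

To *apply* a move with a small amount $\gamma$, take each arc on it and switch volume $\gamma$ of the corresponding request from its source in $s$ to its source in $s'$. The effects at inner nodes cancel. If the move starts at time $a$ and ends at time $c$, the remaining effects are as follows:

- If it starts at a fetch node, $s_k(a)$ grows by $\gamma$. There is room for this, since $s_k(a)<s'_k(a)\le\rho_k$.
- If it ends at a fetch node, $s_k(c)$ falls by $\gamma$.
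- If $a<c$, it *fills* the times $[a,c)$, where occupancy grows by $\gamma$.
- If $c<a$, it *frees* the times $[c,a)$, where occupancy falls by $\gamma$.

Any collection of moves can be applied together with small enough amounts.

A move is *paid* if it starts at a fetch node in $S^+$. It is *gaining* if it ends at a fetch node in $S$. We will prove that
$$\text{weight of gaining moves}\ \le\ 2\cdot\text{weight of paid moves}.\tag{3}$$
This suffices. With $w(t)=\sum_k\min\{s_k(t),s'_k(t)\}$, the two weights are $s_A(S)-w(S)$ and $s'_A(S^+)-w(S^+)$.

*Critical times.* Call a time *critical* if the cache is full under $s$ and no unpaid move frees it. Whenever we perturb $s$ below, occupancy grows by at most $3\gamma$ at any time. We accompany each perturbation by a *repair*, which applies every unpaid freeing move with amount $3\gamma$. For small $\gamma$, capacities then need checking only at critical times. The repair raises loads only outside $S^+$, where they remain below $\lambda$.

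Every unpaid gaining move must fill a critical time. Otherwise, applying it with the repair would contradict stability. In particular, no unpaid freeing move is gaining, so the repair changes no load in $S$.

*Witnesses.* Among the unpaid gaining moves, select one whose first critical time is latest. Record that time, discard all moves that fill it, and repeat. List the selected moves from left to right as $B_1,\dots,B_r$, with recorded times $z_h$ and end times $c_h\in S$. By the selection rule,
$$z_1<c_1\le z_2<c_2\le\cdots\le z_r<c_r.$$
Every unpaid gaining move fills some $z_h$. The critical times filled by $B_h$ lie in $[z_h,c_h)$.

*Claim.* A paid move frees at most two of the times $z_h$. If it is also gaining, it frees at most one.

Suppose that a paid move $R$, which frees $[c,a)$, violates the claim. There are two cases:

1. If $R$ is gaining and frees $z_h$ and $z_{h+1}$, apply $R$ and $B_h$. Put $t'=c_h$ and $g=c$.
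2. If $R$ frees $z_h$, $z_{h+1}$, and $z_{h+2}$, apply $R$, $B_h$, and $B_{h+1}$. Put $t'=c_{h+1}$ and $g=c_h$.

Use amount $\gamma$ for each move and add the repair. In both cases, $g<t'<a$ and $g,t'\in S$. The loads at $g$ and $t'$ fall by $\gamma$. The only load in $S^+$ that can rise is the one at $a$, by at most $\gamma$. The critical times filled by the selected moves lie in disjoint parts of $[c,t')$, where $R$ compensates for them. The space that $R$ frees on $[t',a)$ remains unused.

If $s_A(a)<s_A(t')$, the changes at $a$ and $t'$ shift load from a busier step to a less busy one. For small $\gamma$, this increases no excess.

If $s_A(a)\ge s_A(t')$, then $a\in S$, and its new load exceeds that of $t'$ by at least $2\gamma$. By Lemma 3, we can advance volume $\gamma$ from $a$ to $t'$, using the space left on $[t',a)$. Neither step then exceeds its original load.

Either way, the schedule is valid and no excess at a threshold $\xi\ge\lambda$ has increased. The decrease at $g$ strictly lowers the excess at $\lambda$. This contradicts stability and proves the claim.

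*Counting.* The weighted occupancy changes of all moves sum to the occupancy of $s'$ minus that of $s$. This difference is at most zero at each $z_h$, because the cache is full there under $s$. So the moves that fill $z_h$ weigh no more than the moves that free it, and the latter are all paid.

Let $P_1$ be the weight of the paid gaining moves and $P_2$ that of the other paid moves. Summing over $h$ and using the claim, the unpaid gaining moves weigh at most $P_1+2P_2$. Adding $P_1$ gives (3). □

**Theorem 3.** *In the data access problem with a shared cache, every lexopt schedule is 2-universal.*

**Proof.** A lexopt schedule $s$ can be put in normal form with unchanged loads. It is stable at every $\lambda$. Indeed, let a valid $\tilde s$ have different sorted loads. At the first difference, $s$ has a load $x$ and $\tilde s$ has a load $\tilde x>x$. If $\tilde x\le\lambda$, the excesses at $\lambda$ agree. Otherwise, $\tilde s$ has the larger excess at $\max\{x,\lambda\}$.

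For a level set we have $S=S^+$, so Lemmas 5 and 2 complete the proof. □

### 5.3 Algorithm Complexity

Chen et al. [18, Theorem 1.1] compute an exact minimum-cost flow on $m$ arcs, with integer capacities at most $U$ and integer costs at most $C$, in time $m^{1+o(1)}\log U\log C$ with high probability.

**Theorem 4.** *For fixed $0<\varepsilon\le1/2$ and integer inputs polynomially bounded in $n+KT$, the algorithm of Fig. 1 computes a $(2+10\varepsilon)$-universal schedule in time $(n+KT)^{1+o(1)}$, with high probability.*

**Proof.** Both $L$ and $\log(W^L)$ are polylogarithmic, and the network has $O(n+KT+LT)$ arcs. The rule of Lemma 1 takes near-linear time with a priority queue of items for each channel. This gives the running time.

We next show that the output $s$ is stable at every $\lambda_l$. Give parallel arc $l$ the cost vector with ones in positions $0,\dots,l$. A circulation that fills these arcs in order has cost vector $(E_s(\lambda_0),\dots,E_s(\lambda_{L-1}))$. A violation of stability would give a residual circulation, and hence a simple residual cycle, whose last nonzero cost entry is negative. The entries of that cycle are integers in $[-T,T]$. Since $W=T+1$, its scalar cost is negative, which is impossible.

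Let $N_l$ count the loads above $\lambda_l$. Call $l\ge1$ *good* if $N_l=0$ or $N_{l-1}\le(1+\varepsilon)N_l$. At most $b$ indices are not good, and $L$ is good. For good $l$ and valid $s'$, Lemma 5 gives
$$\mathrm{top}_{N_l}(s)\le2(1+\varepsilon)\,\mathrm{top}_{N_l}(s').\tag{4}$$

Fix $j$, and let $x$ be the $j$th largest load. Let $l$ be the first good index with $\lambda_l\ge x$. Let $l'$ be the preceding good index, or $0$ if there is none. Since $l-l'\le b+1$ and $(1+\delta)^{b+1}\le1+\varepsilon$,
$$\lambda_l-\lambda_{l'}\le\varepsilon\lambda_{l'}+2b+2\le\varepsilon x+2b+2.$$
If $l'>0$, then $N_l<j\le N_{l'}$, and the loads in those positions lie in $(\lambda_{l'},\lambda_l]$. We interpolate (4) between $N_l$ and $N_{l'}$, with error at most $j(\lambda_l-\lambda_{l'})$. If $l'=0$, we use $\mathrm{top}_j(s)\le\mathrm{top}_{N_l}(s)+j\lambda_l$. In both cases,
$$\mathrm{top}_j(s)\le2(1+\varepsilon)\,\mathrm{top}_j(s')+\varepsilon jx+(2b+2)j.$$
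Here $jx\le\mathrm{top}_j(s)$. After scaling, the average load of $s'$ is at least $(2b+2)/\varepsilon$, so the last term is at most $\varepsilon\,\mathrm{top}_j(s')$. The resulting factor is $(2+3\varepsilon)/(1-\varepsilon)\le2+10\varepsilon$. □

## 6 Several Servers over a Shared Link

We now allow any number of caches, each with any number of channels. This includes both previous problems, yet lexopt can fail.

To see this, divide $T=\ell^2+2\ell$ steps into a head of $\ell$ steps, a middle of $\ell^2$ steps, and a tail of $\ell$ steps. The first server has a cache of size 1, a slow disk of rate $1/\ell$, and an unlimited fast disk. A slow item $x$ of size 1 is requested in steps $\ell$ and $T$. Each middle step requests a new slow item of size $1/\ell$ and the same fast item $y$ of size 1. The second server has no cache space and requests a new item of size 2 in each tail step.

First fetches occupy the slow disk until the tail. The optimal peak is 2, and attaining it requires keeping $x$ throughout. Lexopt therefore fetches $y$ in all $\ell^2$ middle steps. Keeping $y$ and refetching $x$ in the tail gives total volume only $3\ell+3$. The loss is $\Omega(\sqrt T)$.

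### 6.1 The Algorithm

By Lemma 1 and (1), a linear program computes $G_j=\min_s\mathrm{top}_j(s)$ for each $j$. As in [15], one further program minimizes $\alpha$ subject to $\mathrm{top}_j(s)\le\alpha G_j$ for all $j$. This takes polynomial time. We bound its optimum by splicing together schedules that are optimal at different thresholds.

### 6.2 Optimality Proof

**Lemma 6.** *Let $X$ and $Y$ be valid budgets, and let $\eta\ge0$ and $\lambda>0$. Put $e=E_X(\eta)$ and $e'=E_Y(\lambda)$. There are valid budgets $Z$ with*
$$E_Z(\eta+\tfrac52\lambda)\le e',\qquad E_Z(\xi)\le E_X(\xi)+\tfrac53e+e'\quad\text{for all }\xi\ge0.$$

**Proof.** Put $\theta=\eta+\frac32\lambda$. We first flatten $X$, ignoring cache capacities. While a step $q$ has load above $\theta$, take the latest step $p<q$ with load below $\theta$. Advance load from $q$ to $p$ by Lemma 3 until one of them has load $\theta$. If there is no such $p$, discard the excess of $q$ and put $p=0$.

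Call the result $X'$, and let $\Omega$ be the union of the intervals $(p,q]$ used. The volume advanced or discarded is $E_X(\theta)\le e$, and $E_{X'}\le E_X$ at every threshold. Every step of $\Omega$ ends with load $\theta$. Hence $(\theta-\eta)|\Omega|\le e$, and
$$Y_A(\Omega)\le\lambda|\Omega|+e'\le\tfrac23e+e'.$$

Let $Z^1$ be the maximum of $X'$ and $Y$, taken for each channel and step. It is valid. Let $Z^0$ equal $Z^1$ on $\Omega$ and $X'$ elsewhere. If $i+1\notin\Omega$, nothing was moved across time $i$, so $Z^0$ satisfies the condition of Lemma 1 at that time.

It remains to repair the other times. Fix a cache and a maximal interval $(p,q]$ of $\Omega$. Let $V$ be the volume on the channels of this cache that was advanced or discarded from this interval. Write $m^0_k(i)$ and $m^1_k(i)$ for the values of $m_k$ under $Z^0$ and $Z^1$. For $p\le i<q$,
$$\sum_km^0_k(i)\le M(i)+V,\qquad\sum_km^1_k(i)\le M(i).$$

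We claim that $d_k(i)=m_k^0(i)-m_k^1(i)\ge0$ is nondecreasing on $[p,q)$. Put $f(i,j)=D_k(i,j]-Z_k^0(i,j]$. Let $\Delta(j)$ be the sum of $Z^1_k-Z^0_k$ over $(q,j]$, which is zero for $j\le q$. Then
$$m^0_k(i)=\max_{j\ge i}f(i,j),\qquad m^1_k(i)=\max_{j\ge i}\{f(i,j)-\Delta(j)\}.$$
For $i<i'$, let $j$ attain $m^0_k(i)$ and let $j'$ attain $m_k^1(i')$. If $j\le q$, then $d_k(i)=0$ and we are done. Otherwise, we show that
$$f(i,j)+f(i',j')-\Delta(j')\le m^1_k(i)+m^0_k(i'),$$
which is the claim. For $j\le j'$, this follows from $\Delta(j)\le\Delta(j')$. For $j>j'$, it follows from $f(i,j)+f(i',j')\le f(i,j')+f(i',j)$, which is inclusion–exclusion for the requested data.

Now add to $Z^0_k$ the earliest $z_k$ units of $Z_k^1-Z_k^0$ after step $q$. On $[p,q)$, the value of $m_k$ becomes $\max\{m^0_k(i)-z_k,\,m^1_k(i)\}$. The vectors $0\le d(p)\le\dots\le d(q-1)$ form a chain. Choose $z$ on the polygonal path through them with $\sum_kz_k=V$, or at its end if the sum never reaches $V$. For every $i$, either $z\ge d(i)$, or $z\le d(i)$ and $\sum_kz_k=V$. In both cases, the capacity condition holds at $i$.

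Let $Z$ be the pointwise maximum of $Z^0$ and all these repaired budgets. It is valid and satisfies $X'\le Z\le Z^1$. Thus $Z_A\le\theta+Y_A$, which gives the first inequality. The volume of $Z-X'$ is at most $Y_A(\Omega)+e$, which gives the second. □

**Theorem 5.** *For any number of caches with any number of rate-limited channels, an 11-universal schedule exists and can be computed in polynomial time.*

**Proof.** Let $e(\lambda)=\min_sE_s(\lambda)$. This function is continuous, nonincreasing, and eventually zero. Put $\lambda_0=0$ and $e_i=e(\lambda_i)$. While $e_i>0$, let $\lambda_{i+1}$ be the least $\lambda\ge2\lambda_i$ with $e(\lambda)\le e_i/2$. The process ends with some $e_r=0$.

For every $\lambda\ge0$, some index $i$ satisfies
$$\lambda_i\le2\lambda,\qquad e_i\le2e(\lambda).\tag{5}$$
For $\lambda\ge\lambda_r$, take $r$. For $\lambda_i\le\lambda<\lambda_{i+1}$, take $i$ if $e(\lambda)>e_i/2$. Otherwise $\lambda_{i+1}=2\lambda_i$, and we take $i+1$.

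Let $Y_i$ attain $e_i$. Start with $Z_0=Y_0$ and $\eta_0=0$. Obtain $Z_i$ by applying Lemma 6 to $Z_{i-1}$, $Y_i$, $\eta_{i-1}$, and $\lambda_i$. Put $\eta_i=\eta_{i-1}+\frac52\lambda_i$, so that $\eta_i\le5\lambda_i$. Then $E_{Z_i}(\eta_i)\le e_i$, and
$$E_{Z_r}(\eta_i)\le e_i+\sum_{h=i}^{r-1}\left(\tfrac53e_h+e_{h+1}\right)\le\tfrac83\sum_{h\ge i}e_h\le\tfrac{16}3e_i.$$
By (1) and (5), $\mathrm{top}_j(Z_r)\le\frac{32}3\,(j\lambda+e(\lambda))$ for every $\lambda\ge0$. The minimum of the right side is $\frac{32}3G_j$. □

## 7 Caching Proxies with Buffered Clients

A client with a sliding prefetch buffer can accept a byte in any step from the moment the buffer reaches it until its playback deadline. At the proxy, a request is then a pair $(u,I)$, where the *window* $I$ is an interval of steps. Each byte of $u$ must be available in some step of $I$. One fetch can serve many clients.

We allow arbitrary windows and any number of proxies on the upstream link. Each proxy has one unlimited channel and an initially empty cache of constant size.

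### 7.1 The Algorithm

The history of a byte is a path in an acyclic graph. A node records the current time, the last step in which the byte was available, and whether it is kept. We omit transitions that would miss a window. A schedule consists of one flow for each item, with linear constraints for the cache capacities. We compute lexopt in polynomial time as in Section 4.1.

### 7.2 Optimality Proof

**Theorem 6.** *For proxies with constant cache sizes, window requests, and no rate limits, every lexopt schedule is 8-universal.*

**Proof.** Fix a level set $S$ and a proxy with capacity $M$. Let $s$ be its part of the lexopt schedule and let $s'$ be any valid schedule for it. By Lemma 2, it suffices to prove $s(S)\le8s'(S)$.

Modify both schedules to fetch all data in every step outside $S$. The schedule $s$ remains $S$-minimal. We construct single-step requests to which Lemma 4 applies. First, request all data in every step outside $S$. This accounts for every window that is not contained in $S$.

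Let $J=(p,q]$ be a maximal interval of $S$, and put $V=s'(J)$. Let $N$ be the set of bytes with a window inside $J$. We may assume that $s'$ keeps only bytes of $N$ at times $p,\dots,q$. Partition $N$ according to $s'$:

- $N_0$ contains the bytes not kept at time $p$.
- $N_1$ contains the bytes kept at time $p$ and also fetched in $J$.
- $N_2$ contains the bytes kept at time $p$ and not fetched in $J$.

Then $|N_0|+|N_1|\le V$ and $|N|\le M+|N_0|$.

Let $H\subseteq N_2$ have volume $\min\{|N_0|,|N_2|\}$ and consist of the bytes that $s'$ drops first. Modify $s'$ to keep $N_2\setminus H$ throughout $J$. At any time when this changes the cache contents, all of $H$ is gone and $|H|=|N_0|$. The occupancy is then at most $|N|-|H|\le M$, so $s'$ remains valid.

For each byte of $N$, the steps of $J$ in which $s'$ has it available form maximal *runs*. Among the steps of $J$ in which $s$ has it available, request the byte in:

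- every step that lies in a run;
- the last step before each run and the first step after each run, if they exist.

After splitting items into finitely many parts, these are ordinary requests, and $s$ meets them. A window inside $J$ intersects a run and contains a step in which $s$ has the byte. It therefore contains one of the new requests. Thus, every schedule that meets the new requests meets all windows, and $s$ is $S$-minimal for the new instance.

The schedule $s'$ meets the new requests after adding one fetch for each request outside a run. These fetches need no cache space. Runs that begin with a fetch in $J$ account for additional volume at most $2V$. Every other run begins in step $p+1$ and needs at most one additional fetch. It needs one only if its byte belongs to $N_1\cup H$, which has volume at most $V$.

The resulting schedule fetches at most $4V$ in $J$. Summing over $J$ and applying Lemma 4 gives $s(S)\le8s'(S)$ for the original $s'$. □

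## 8 Limits and Discussion

In any of our models, a schedule $s$ that minimizes $\|s_A\|_2$ is $2\sqrt T$-universal. Indeed, $\mathrm{top}_j(s)\le\sqrt j\,\|s'_A\|_2$, and separating the $j$ largest loads gives $\|s'_A\|_2\le(1+\sqrt T/j)\,\mathrm{top}_j(s')$. We now give two systems in which no constant factor is possible.

In a *two-level system*, a proxy and its clients all have caches. In each step, a client may fetch any data available at the proxy. The load is the volume fetched by the proxy.

**Theorem 7.** *There are arbitrarily large instances with constant cache sizes in which every $\alpha$-universal schedule has:*

1. *$\alpha=\Omega(\sqrt T)$, for one cache with window requests and two channels, one of them rate-limited;*
2. *$\alpha=\Omega(K)$, for a two-level system with $K$ clients, no rate limits, and $T=\Theta(K^3)$.*

**Proof.** In both parts, let $\ell=r^2$ for a large integer $r$.

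*Part 1.* There are five periods of $\ell$ steps. The cache has size 1, a slow channel has rate $1/\ell$, and a fast channel is unlimited. The requests are as follows:

- A slow item $x_1$ of size 1 in step $\ell$ and again in the window $(2\ell,5\ell]$.
- A slow item $x_2$ of size 1 in step $3\ell$ and again in the window $(4\ell,5\ell]$.
- A new slow item of size $1/\ell$ in every step of periods 2 and 4.
- A fast item $z$ of size 1 in step $2\ell$.
- Fast items $y_1,\dots,y_r$ of size $1/r$, cyclically, one in each step of period 4.

First fetches occupy the slow channel for four periods. In period 5, it can refetch volume at most 1. So either half of $x_1$ stays cached throughout period 2, or half of $x_2$ stays cached throughout period 4. In the first case, the load in step $2\ell$ is at least $1/2$. In the second, each of the $r$ cycles causes traffic at least $1/2$.

Refetching $x_1$, prefetching $z$ evenly, and keeping $x_2$ gives peak at most $2/r$. Keeping $x_1$, caching the $y_i$, and refetching $x_2$ gives volume 7. Hence $\alpha\ge r/14$, while $T=5r^2$.

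*Part 2.* Clients $0,\dots,2r$ have caches of size 1, and the proxy has a cache of size $r-1$. For $1\le i\le2r$, item $u_i$ has size 1 and is used by clients $i-1$ and $i$. There are $2r$ rounds, one every $\ell$ steps. In odd rounds, each of $u_1,\dots,u_{2r-1}$ is requested by both its clients. In even rounds, the same holds for $u_2,\dots,u_{2r}$.

One schedule keeps the odd items at their clients and $u_2,u_4,\dots,u_{2r-2}$ at the proxy, and fetches $u_{2r}$ on demand. Its volume is below $3r$. Another reloads evenly for each round. It places the first, third, and subsequent alternate items of the round at their clients, and the other $r-1$ items at the proxy. Its peak is below $2/r$.

Consider any schedule with peak at most $1/4$. In the step of a round, let $p_i$ be the volume of $u_i$ available at the proxy. Then $\sum_ip_i\le r-1+1/4$. Consecutive requested items share a client, so $p_i+p_{i+1}\ge1$.

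In an odd round, removing any odd item leaves $r-1$ disjoint consecutive pairs. Thus $p_i\le1/4$ for odd $i$, and $p_i\ge3/4$ for even $i\le2r-2$. In an even round, the same pairing gives $p_i\le1/4$ for even $i$. Each of the $r-1$ transitions from an even round to an odd round therefore causes traffic at least $(r-1)/2$. Hence
$$\alpha\ge\min\left\{\frac r8,\ \frac{(r-1)^2}{6r}\right\}.\qquad\square$$

These bounds bear on the layer-by-layer scheduling proposed in [1]. Once the client transfers are fixed, the server faces single-step requests, and Theorem 3 supplies a schedule that is good for all costs of those requests. If client windows and disk limits are optimized jointly, or if two layers cache the same content, the operator may have to choose between peak and volume.

## 9 Conclusions and Future Work

For known requests and divisible data, lexicographic shaping remains sound when the memory in either basic problem is used as a cache. It gives the optimal peak and is within a factor 2 in every $\ell_p$ norm, and that factor is best possible. Constant factors persist for several multidisk servers and for fixed-size proxies with buffered clients and no rate limits. They do not persist in the two systems of Theorem 7.

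We do not know the best constants in Theorems 5 and 6. Our exact algorithms use linear programming, and it would be useful to have combinatorial algorithms as fast as those known without caching. It also remains open whether a constant factor is possible for a caching proxy whose clients have both sliding buffers and rate limits.
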